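\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The price of regime information in stochastic linear-quadratic control of regime-switching jump-diffusion systems,\\ with an application to finance}
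\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} This paper studies stochastic linear-quadratic (SLQ) control of a regime-switching jump-diffusion system whose regime is hidden and is learned from a signal that the control does not affect. We ask by what factor the optimal cost can grow when one signal is replaced by another, in the worst case over all dimensions, bounded path-dependent coefficients and nonnegative weights. The factor is at most $c$ if and only if some causal linear map between the signals preserves constants and multiplies conditional second moments by at most $c$. For $c=1$ the comparison extends to all convex problems with indefinite weights. Two signals give the same values exactly when they have the same adapted distribution. We then consider time-homogeneous signals made of a modulated diffusion, modulated Poisson jumps, and jumps synchronous with the regime switches. For an irreducible chain with fully supported initial law, dominance is equivalent to a finite system of linear matrix inequalities. If the replacing signal has no synchronous jumps, the worst-case factor on every horizon $T$ equals $e^{\kappa^{*}T}$, where $\kappa^*$ is the value of a semidefinite program. In particular, no modulated diffusion or Poisson signal replaces synchronous jumps at a finite price. Finally, the same inequalities characterize when one such signal gives the better mean-variance frontier in every market with bounded path-dependent coefficients.

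\section{Introduction}

Let $(\Omega,\cF,\PP)$ be a complete probability space carrying a scalar Brownian motion $W$ and an independent Markov chain $\alpha$ on $\mathcal S=\{1,\dots,L\}$, $L\ge2$. The chain is irreducible, its generator $\pi=[\pi_{ij}]$ is constant, and $\PP(\alpha(0)=i)>0$ for every $i$. Let $\FF=\{\cF_t\}$ be the augmented filtration of $(W,\alpha)$. The process $N_j$ counts the switches into $j$, and
\[
\widetilde N_j(t)=N_j(t)-\int_0^t\lambda_j(s)ds,\qquad \lambda_j(s)=\pi_{\alpha(s-)j}I_{\{\alpha(s-)\ne j\}}.
\]
For a horizon $T>0$, put $\cA=\sigma(\alpha(s):s\le T)$.

\begin{definition}
An \emph{information flow} is a complete right-continuous filtration $\GG=\{\cG_t\}_{0\le t<T}$, with $\cG_T\triangleq\bigvee_{t<T}\cG_t$, such that $L^2(\cG_T)$ is separable and
\begin{equation}\label{flow}
\E[\xi\,|\,\cF_T]=\E[\xi\,|\,\alpha(s),\ s\le t],\qquad \xi\in L^1(\cG_t),\quad t\le T.
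\end{equation}
A \emph{side observation} is any subfiltration $\OO$ of $\FF$.
\end{definition}

Thus a flow carries noisy information on the past and present regimes, and it does not depend on the control. Asset prices are the typical side observation. By \eqref{flow}, $W$ is independent of $\cA\vee\cG_T$, and $W$ and $\widetilde N_j$ remain martingales in $\FF\vee\GG$. For a filtration $\mathbb H$, let $\cU(\mathbb H)$ be the Hilbert space of $\RR^m$-valued $\mathbb H$-predictable processes $u$ with $\E\int_0^T|u|^2ds<\infty$. For $u\in\cU(\FF\vee\GG)$, consider the state equation
\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=(AX+Bu+b)ds+(CX+Du+\sigma)dW+\sum_{j=1}^L\big(E_jX(s-)+F_ju+\gamma_j\big)d\widetilde N_j,\\
X(0)&=x\in\RR^n,
\end{aligned}\right.
\end{equation}
and the cost functional
\begin{equation}\label{cost}
J(u)=\E\Big\{\int_0^T\big[\ip{QX+2q}{X}+2\ip{SX+\rho}{u}+\ip{Ru}{u}\big]ds+\ip{GX(T)+2g}{X(T)}\Big\}.
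\end{equation}
The following assumptions are always in force.

\textbf{(A1).} $A,B,C,D,E_j,F_j$ are bounded and $\FF$-predictable, and $b,\sigma,\gamma_j$ are square integrable and $\FF$-predictable.

\textbf{(A2).} $Q=Q^\top$, $S$, $R=R^\top$ are bounded and $\FF$-predictable, and $q,\rho$ are square integrable and $\FF$-predictable. Moreover, $G=G^\top\in L^\infty(\cF_T)$ and $g\in L^2(\cF_T)$.

\medskip
\noindent\textbf{Problem (M-SLQ)$_{\mathbb H}$:} For $\mathbb H=\GG$ or $\mathbb H=\OO\vee\GG$, find $V(\mathbb H)\triangleq\inf_{u\in\cU(\mathbb H)}J(u)$.
\medskip

Let $J^0$ be the cost when $x,b,\sigma,\gamma_j,q,\rho,g$ vanish. The problem is \emph{convex} if $J^0\ge0$ on $\cU(\FF)$, which allows indefinite weights. It is \emph{nonnegative} if $q,\rho,g$ vanish, $G\ge0$ and $\left(\begin{smallmatrix}Q&S^\top\\S&R\end{smallmatrix}\right)\ge0$. The \emph{price} of replacing a flow $\GG'$ by a flow $\GG$ is
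\begin{equation}\label{price}
c_T(\GG,\GG')\triangleq\inf\big\{c\ge1:\ V(\GG)\le cV(\GG')\text{ for all nonnegative problems, in all dimensions}\big\},
\end{equation}
with $\inf\emptyset=\infty$. We say that $\GG$ \emph{dominates} $\GG'$ if $c_T(\GG,\GG')=1$.

The theory for an observed regime is well developed. Sun et al.\ \cite{SLY} proved that uniform convexity is equivalent to strongly regular solvability of the Riccati equation, and Zhang et al.\ \cite{ZLX} extended this to regime-switching diffusions. Wu et al.\ \cite{WLXZ} obtained the same equivalence for \eqref{state}, with coefficients of the form $A(s,\alpha(s-))$, and used it to extend the efficient frontier of Zhou and Yin \cite{ZY}. See \cite{DWuXZ} for the infinite horizon and \cite{DWenXZ} for random coefficients with Poisson jumps.

A central point of \cite{WLXZ} is that jumps synchronous with regime switches describe something that modulated diffusions and modulated Poisson processes cannot. In practice the regime is seldom observed, and these three mechanisms are then also the ways in which it is learned. This raises the question of what each of them is worth to the controller. It cannot be settled by comparing finitely many Riccati equations, because the value now depends on a nonlinear filter \cite{Wonham}. Work on hidden regimes, such as \cite{ESB,FGW,Guo}, mostly fixes an observation model and studies the resulting control problem.

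The comparison of information over \emph{all} decision problems is due to Blackwell \cite{Blackwell} and Le Cam \cite{LeCam}; see also \cite{Torgersen} and, for sequential experiments, \cite{Greenshtein}. That order is too strong for the present question: it does not rank a diffusion signal below exact announcements of the regime at Poisson times, however frequent (Remark \ref{rmk-blackwell}).

The closest results for quadratic losses are static. For one scalar decision, comparison by weighted squared error is comparison of $\chi^2$-divergences. By Makur and Polyanskiy \cite{MP}, this is the less noisy order of K\"orner and Marton \cite{KM}. It is known that an erasure channel can dominate in this order without dominating in Blackwell's \cite{PW}. For a parameter with two values, the passage from quadratic tests to a single linear contraction is closely related to Ameur's theorem on Hilbert couples \cite{Ameur}. Side information in scalar control systems is studied in \cite{RS}. Here the decisions are vector valued and dynamic, and their weights are matrices that depend on the hidden regime. The contributions of this paper are as follows.
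\begin{enumerate}
\item For arbitrary flows, the price is characterized by causal linear maps (Theorem \ref{thm-transfer}). Dominance passes to every convex problem, in particular to the uniformly convex problems of \cite{WLXZ}, and to every side observation. Mutual dominance holds if and only if the flows have the same adapted distribution (Theorem \ref{thm-rigid}).
\item For time-homogeneous signals built from the three mechanisms, dominance is equivalent to a finite system of linear matrix inequalities (LMIs). So is the bound $c_T\le e^{\kappa T}$ for all $T$ (Theorem \ref{thm-lmi}).
\item If the replacing signal has no synchronous jumps, then $c_T=e^{\kappa^*T}$ for every $T$, where $\kappa^*$ is the value of a semidefinite program (Theorem \ref{thm-exact}). Replacing synchronous jumps by such a signal has infinite price. Exact announcements at Poisson times dominate a diffusion signal if and only if their rate is at least the squared radius of the smallest ball containing its drifts.
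\item For the signals in item 2, the same LMIs are necessary and sufficient for one efficient frontier to dominate the other in every market with bounded $\FF$-predictable coefficients (Theorem \ref{thm-mv}).
\end{enumerate}

Two restrictions should be kept in mind. First, the controller knows the state only as far as its information determines it. This is no restriction for portfolios, since prices and past positions determine wealth. Second, the worst case in \eqref{price} is taken over path-dependent coefficients. All upper bounds apply to the smaller class in \cite{WLXZ}, and Remark \ref{rmk-markov} gives a converse within that class.

Section \ref{sec-rep} represents the cost by conditional moment matrices. Section \ref{sec-comp} compares general flows. Section \ref{sec-lmi} derives the LMIs, and Section \ref{sec-price} computes the price. Section \ref{sec-mv} treats portfolio selection.

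\section{Representation of the cost functional}\label{sec-rep}

Inequalities between symmetric matrices are understood in the semidefinite order. For $\xi\in\RR^d$, write $\widehat\xi=(1,\xi^\top)^\top$, with coordinates numbered $0,\dots,d$. For a square integrable random vector $\xi$, put
\[
\Gamma(\xi)=\E\big[\widehat\xi\,\widehat\xi^{\,\top}\big|\,\cA\big].
\]

\begin{proposition}\label{prop-rep}
Let $0\le t_1\le\dots\le t_d<T$, and let $u_k$ be bounded $\FF$-predictable controls vanishing on $[0,t_k]$. There is a symmetric $\cF_T$-measurable matrix $H=[H_{kl}]_{0\le k,l\le d}$ such that, for every flow $\GG$,
\begin{align}
J\Big(\sum_k\xi_ku_k\Big)&=\E\operatorname{tr}\big(H\,\Gamma(\xi)\big), &&\xi_k\in L^2(\cG_{t_k}),\label{rep1}\\
J^0\Big(\sum_k\zeta_ku_k\Big)&=\E\sum_{k,l\ge1}H_{kl}\zeta_k\zeta_l, &&\zeta_k\in L^2(\cF_{t_k}).\label{rep2}
\end{align}
If the problem is nonnegative, then $H\ge0$.
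\end{proposition}

\begin{proof}
Let $X_0$ solve \eqref{state} with $u=0$. Let $X_k$ solve the homogeneous equation with control $u_k$ and initial state $0$. These processes are $\FF$-adapted, and $X_k=0$ on $[0,t_k]$. For $\xi_k\in L^2(\cF_{t_k}\vee\cG_{t_k})$, the state produced by $\sum_k\xi_ku_k$ is therefore $X_0+\sum_k\xi_kX_k$. Hence the quantity in braces in \eqref{cost} equals $\ip{H\widehat\xi}{\widehat\xi}$, where $H$ is $\cF_T$-measurable and does not depend on $\xi$. Its purely quadratic part gives \eqref{rep2}, and $H\ge0$ for a nonnegative problem.

Moreover, $|H_{kl}|\le\mathrm{const}\cdot\Psi_k\Psi_l$, where
\[
\Psi_0^2=\sup_s|X_0|^2+|g|^2+\int_0^T(|q|^2+|\rho|^2)ds,\qquad \Psi_k^2=\sup_s|X_k|^2+\int_0^T|u_k|^2ds.
\]
The standard $L^2$-estimate for \eqref{state} shows that $\Psi_0$ and $\xi_k\Psi_k$ are square integrable. We may thus condition each term on $\cF_T$, and \eqref{flow} gives \eqref{rep1}.
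\end{proof}

The next lemma turns a family of scalar inequalities into one matrix inequality.

\begin{lemma}\label{lem-minimax}
Let $\mathcal B\subset\cA$ be a $\sigma$-field, $\mathcal V$ a closed subspace of $L^2(\Omega;\RR^d)$, $\xi\in L^2(\Omega;\RR^d)$ and $c\ge1$. Suppose that
\[
\inf_{\eta\in\mathcal V}\E\ip{H\widehat\eta}{\widehat\eta}\le c\,\E\ip{H\widehat\xi}{\widehat\xi}
\]
for every bounded, uniformly positive definite, $\mathcal B$-measurable $H$. Then some $\eta\in\mathcal V$ satisfies $\E[\widehat\eta\,\widehat\eta^{\top}|\mathcal B]\le c\,\E[\widehat\xi\,\widehat\xi^{\,\top}|\mathcal B]$.
\end{lemma}

\begin{proof}
For bounded $\mathcal B$-measurable $H\ge0$, put $f_H(\eta)=\E\ip{H\widehat\eta}{\widehat\eta}-c\,\E\ip{H\widehat\xi}{\widehat\xi}$. Applying the hypothesis to $H+\varepsilon I$ and letting $\varepsilon\downarrow0$ gives $\inf_{\mathcal V}f_H\le0$. The sets $\{\eta\in\mathcal V:f_H(\eta)\le\varepsilon\}$, $\varepsilon>0$, are convex and closed, and those with $H=I$ are weakly compact.

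Suppose that finitely many of these sets have empty intersection. Then $\max_kf_{H_k}\ge\varepsilon$ on $\mathcal V$ for some $H_1,\dots,H_p$ and $\varepsilon>0$. By the theorem of the alternative for convex functions \cite{FGH}, some convex combination of the $f_{H_k}$ is at least $\varepsilon$ on $\mathcal V$. This combination is again of the form $f_H$, which is a contradiction.

By compactness, some $\eta\in\mathcal V$ has $f_H(\eta)\le0$ for all $H$. It remains to take $H=I_{B_0}vv^\top$ with $B_0\in\mathcal B$ and $v$ rational.
\end{proof}

\section{Comparison of information flows}\label{sec-comp}

\begin{definition}
Let $c\ge1$. A \emph{$c$-transfer} from $\GG'$ to $\GG$ is a linear map $K:L^2(\cG'_T)\to L^2(\cG_T)$ such that
\begin{equation}\label{transfer}
K1=1,\qquad KL^2(\cG'_t)\subset L^2(\cG_t)\ \text{ for all }t,\qquad \E\big[|K\xi|^2\big|\cA\big]\le c\,\E\big[|\xi|^2\big|\cA\big]\ \text{ for all }\xi.
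\end{equation}
\end{definition}

We apply $K$ to vectors coordinatewise. Using \eqref{transfer} for rational combinations of $1,\xi_1,\dots,\xi_d$ gives
\begin{equation}\label{gram}
\Gamma(K\xi)\le c\,\Gamma(\xi)\quad\text{a.s.}
\end{equation}
A garbling in Blackwell's sense acts as a positive operator. A transfer need not be positive.

\begin{theorem}\label{thm-transfer}
Let $\GG,\GG'$ be information flows and $1\le c<\infty$. Then $c_T(\GG,\GG')\le c$ if and only if there is a $c$-transfer from $\GG'$ to $\GG$. In this case, for every side observation $\OO$ and every $m$, there is a bounded linear map $\mathbf K:\cU(\OO\vee\GG')\to\cU(\OO\vee\GG)$, independent of the problem, such that:
\begin{description}
\item[(i)] $J(\mathbf Ku)\le cJ(u)$ for every $u$ and every nonnegative problem;
\item[(ii)] if $c=1$, then $J(\mathbf Ku)\le J(u)$ for every $u$ and every convex problem.
\end{description}
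\end{theorem}

\begin{proof}
\textbf{Sufficiency.} Let $K$ be a $c$-transfer. Consider controls $u=\sum_{k=1}^d\xi_ku_k$, where $t_1\le\dots\le t_d<T$, $\xi_k\in L^2(\cG'_{t_k})$, and $u_k$ is bounded, $\OO$-predictable and zero on $[0,t_k]$. They are dense in $\cU(\OO\vee\GG')$. Put $\mathbf Ku=\sum_k(K\xi_k)u_k$. Then (i) follows from \eqref{rep1} and \eqref{gram}. For the cost $\E\int_0^T|u|^2ds$, it shows that $\mathbf K$ is well defined and bounded. So $\mathbf K$ extends to all controls, and (i) extends by continuity of $J$. Taking $\OO$ trivial gives $c_T(\GG,\GG')\le c$.

Now let $c=1$, and put $\Delta=\Gamma(\xi)-\Gamma(K\xi)\ge0$. Since $\Delta_{00}=0$, row $0$ and column $0$ vanish. By \eqref{flow}, the block $[\Delta_{ll'}]_{1\le l,l'\le k}$ is $\cF_{t_k}$-measurable. Apply the Cholesky recursion, with a zero column whenever a pivot is zero. It gives $[\Delta_{kl}]_{k,l\ge1}=\Xi\Xi^\top$, where row $k$ of $\Xi$ is a Borel function of that block. As $\sum_l\Xi_{kl}^2=\Delta_{kk}$ is integrable, the controls $w_l=\sum_k\Xi_{kl}u_k$ belong to $\cU(\FF)$. By Proposition \ref{prop-rep} and convexity,
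\[
J(u)-J(\mathbf Ku)=\E\sum_{k,l\ge1}H_{kl}\Delta_{kl}=\sum_{l=1}^dJ^0(w_l)\ge0.
\]
This proves (ii), again by continuity.

\textbf{Necessity.} Choose a sequence $(t_k,\xi_k)$ with $t_k\in[0,T)$ rational and $\xi_k\in L^2(\cG'_{t_k})$, such that $\{\xi_k:t_k=t\}$ is dense in $L^2(\cG'_t)$ for every rational $t\in[0,T)$. Take $\delta_d\downarrow0$ with $t_k+\delta_d<T$ for $k\le d$. For bounded $\cA$-measurable $H\ge0$, consider the nonnegative problem
\[
X_0\equiv1,\qquad X_k(s)=\frac1{\delta_d}\int_0^sI_{(t_k,t_k+\delta_d]}(s')u_k(s')ds'\quad(1\le k\le d),\qquad J(u)=\E\ip{HX(T)}{X(T)}.
\]
A $\GG'$-control can produce $X_k(T)=\xi_k$ for all $k\le d$. Every $\GG$-control produces $X_k(T)\in L^2(\cG_{t_k+\delta_d})$. Hence Lemma \ref{lem-minimax} provides $\eta^d_k\in L^2(\cG_{t_k+\delta_d})$ with
\[
\Gamma(\eta_1^d,\dots,\eta^d_d)\le c\,\Gamma(\xi_1,\dots,\xi_d).
\]
In particular, $\E|\eta_k^d|^2\le c\,\E|\xi_k|^2$. Along a diagonal subsequence, each $\eta_k^d$ converges weakly to some $\eta_k$. By right-continuity, $\eta_k\in L^2(\cG_{t_k})$. Weak lower semicontinuity gives
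\[
\E\Big[I_{B_0}\Big|v_0+\sum_kv_k\eta_k\Big|^2\Big]\le c\,\E\Big[I_{B_0}\Big|v_0+\sum_kv_k\xi_k\Big|^2\Big]
\]
for all $B_0\in\cA$ and all finitely supported real sequences $(v_k)$. Thus $K1=1$, $K\xi_k=\eta_k$ defines a bounded linear map on $L^2(\cG_T')$ that satisfies the inequality in \eqref{transfer}. The inclusion in \eqref{transfer} holds for rational $t$ by density, and then for all $t$ by right-continuity.
\end{proof}

We next identify the flows that no SLQ problem can distinguish. A \emph{conditional expression} $\phi$ is built from bounded $\cA$-measurable variables by finitely many sums, products and formal operations $\E[\,\cdot\,|t]$, $t\le T$. Let $\phi^{\GG}$ be its value when $\E[\,\cdot\,|t]$ is read as $\E[\,\cdot\,|\cG_t]$. Following Hoover and Keisler \cite{HK}, two flows have the \emph{same adapted distribution} if $\E\phi^{\GG}=\E\phi^{\GG'}$ for every $\phi$. The use of the mean ergodic theorem below is borrowed from the theory of sufficient statistics.

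\begin{theorem}\label{thm-rigid}
Two information flows give the same value to every nonnegative problem if and only if they have the same adapted distribution.
\end{theorem}

\begin{proof}
Write $\E_t=\E[\,\cdot\,|\cG_t]$ and $\E'_t=\E[\,\cdot\,|\cG'_t]$.

\textbf{Necessity.} Theorem \ref{thm-transfer} gives $1$-transfers $K$ from $\GG'$ to $\GG$ and $K'$ from $\GG$ to $\GG'$. By \eqref{gram}, the rule $K(\sum f_k\xi_k)=\sum f_kK\xi_k$, $f_k\in L^\infty(\cA)$, extends $K$ to a contraction from $L^2(\cA\vee\cG_T')$ to $L^2(\cA\vee\cG_T)$. Extend $K'$ likewise. Let $\mathcal K'$ and $\mathcal K$ be the spaces of fixed points of $K'K$ and $KK'$. Both contain $1$ and are invariant under multiplication by $L^\infty(\cA)$. The contractions $K:\mathcal K'\to\mathcal K$ and $K':\mathcal K\to\mathcal K'$ are inverse to each other, so they are unitary.

The Ces\`aro means of the powers of $K'K$ converge strongly to the orthogonal projection onto $\mathcal K'$. This projection therefore leaves $L^2(\cG_t')$ invariant, and so it commutes with $\E'_t$. Hence $\E_t'$ acts on $\mathcal K'$ as the orthogonal projection onto $\mathcal K'\cap L^2(\cG'_t)$. The same holds for $\E_t$ on $\mathcal K$. Since $K$ maps $\mathcal K'\cap L^2(\cG'_t)$ onto $\mathcal K\cap L^2(\cG_t)$, we obtain
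\begin{equation}\label{intertwine}
\E_t'\mathcal K'\subset\mathcal K',\qquad K\E'_t=\E_tK\quad\text{on }\mathcal K'.
\end{equation}

Define \emph{ordered} expressions recursively as those of the form $f\prod_{k=1}^p\E[\phi_k|t_k]$, where $p\ge0$, $f\in L^\infty(\cA)$, $t_1\le\dots\le t_p$, and $\phi_k$ is ordered and contains only times $\ge t_k$. Products of ordered expressions are ordered. So is $\E[\phi|t]$ for ordered $\phi$, once the factors with $t_k\le t$ are taken outside. Thus every expression is a sum of ordered ones, by a rewriting that is valid for both flows.

Let $\phi$ be ordered with all times $\ge s$, and let $\xi\in\mathcal K'\cap L^2(\cG_s')$. We claim that
\[
\xi\phi^{\GG'}\in\mathcal K',\qquad K(\xi\phi^{\GG'})=(K\xi)\phi^{\GG}.
\]
We use induction on the number of conditional expectations in $\phi$. Put $\xi_0=\xi$ and $\xi_k=\E'_{t_k}[\xi_{k-1}\phi_k^{\GG'}]=\xi_{k-1}\E'_{t_k}\phi_k^{\GG'}$. The induction hypothesis and \eqref{intertwine} give, successively, $\xi_k\in\mathcal K'\cap L^2(\cG_{t_k}')$ and $K\xi_k=(K\xi_{k-1})\E_{t_k}\phi_k^{\GG}$. Multiplication by $f$ proves the claim. For $\xi=1$ we get $K\phi^{\GG'}=\phi^{\GG}$. Since $K$ is unitary on $\mathcal K'$ and $K1=1$, the expectations agree.

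\textbf{Sufficiency.} Squares of expressions are expressions. So $\phi^{\GG'}\mapsto\phi^{\GG}$ extends to an isometry $U$ on the closed span of the $\phi^{\GG'}$. This span is invariant under $\E'_t$ and under multiplication by $L^\infty(\cA)$. These operators are self-adjoint, so the orthogonal projection $\Pi$ onto the span commutes with them. Thus $K=U\Pi$ is a contraction with $K1=1$, $K\E_t'=\E_tK$ and $K(I_{B_0}\xi)=I_{B_0}K\xi$ for $B_0\in\cA$. Its restriction to $L^2(\cG_T')$ is a $1$-transfer. Exchange the flows and apply Theorem \ref{thm-transfer}.
\end{proof}

\section{Reduction to linear matrix inequalities}\label{sec-lmi}

Let $\mathcal E=\{(i,j):i\ne j,\ \pi_{ij}>0\}$. A \emph{sensor} is a process $Y=(Y^c,Y^p)$ in $\RR^{d_1}\times\RR^{d_2}$, with $Y(0)=0$, specified by
\[
h_i\in\RR^{d_1},\qquad \nu_i\in[0,\infty)^{d_2},\qquad p_{ij}\in[0,1]^{d_2}\ \text{ with }\ p^0_{ij}\triangleq1-\sum_{l=1}^{d_2}p_{ij}^l\ge0,
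\]
for $i\in\mathcal S$ and $(i,j)\in\mathcal E$. Given $(W,\alpha)$, it consists of three independent parts:
\begin{itemize}
\item \emph{Modulated diffusion.} $Y^c(t)-\int_0^th_{\alpha(s)}ds$ is a standard Brownian motion.
\item \emph{Modulated Poisson jumps.} The coordinates of $Y^p$ increase by one at the points of independent Poisson processes with intensities $\nu^l_{\alpha(s)}$.
\item \emph{Synchronous jumps.} At each switch $i\to j$, independently, $Y^p$ increases by the $l$-th unit vector with probability $p^l_{ij}$, and does not move with probability $p^0_{ij}$.
\end{itemize}

On bounded intervals, the law of $Y$ is absolutely continuous with respect to that of a Brownian motion together with independent unit Poisson processes. Its completed natural filtration $\GG$ is therefore right-continuous, and $\cG_{t-}=\cG_t$ for $t>0$. It is an information flow for every horizon. Define
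\[
\mu_i=\begin{pmatrix}h_i\\ \nu_i\end{pmatrix},\quad
\Sigma_i=\begin{pmatrix}I&0\\0&\operatorname{diag}\nu_i\end{pmatrix},\qquad
\mu_{ij}=\begin{pmatrix}0\\ p_{ij}\end{pmatrix},\quad
\Sigma_{ij}=\begin{pmatrix}0&0\\0&\operatorname{diag}p_{ij}\end{pmatrix}.
\]
Let $Y'$ be a second sensor, whose data carry primes. For $\kappa\ge0$, we denote by (LMI)$_\kappa$ the following system in an unknown matrix $\Lambda$ and vector $a$:
\begin{align}
&M_i\triangleq\begin{pmatrix}\kappa&(\mu_i'-\Lambda\mu_i-a)^\top\\ \mu_i'-\Lambda\mu_i-a&\Sigma_i'-\Lambda\Sigma_i\Lambda^\top\end{pmatrix}\ge0, &&i\in\mathcal S,\label{lmi1}\\
&\Lambda\mu_{ij}=\mu'_{ij},\qquad \Lambda\Sigma_{ij}\Lambda^\top\le\Sigma_{ij}', &&(i,j)\in\mathcal E.\label{lmi2}
\end{align}
For $\kappa=0$, it says that $\Lambda Y(t)+at$ has the same local means as $Y'$ and no larger local second moments, in every regime and at every switch.

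\begin{theorem}\label{thm-lmi}
Let $\GG,\GG'$ be the flows of two sensors $Y,Y'$.
\begin{description}
\item[(i)] For $\kappa\ge0$, $c_T(\GG,\GG')\le e^{\kappa T}$ for all $T>0$ if and only if {\rm(LMI)}$_\kappa$ is solvable.
\item[(ii)] For any fixed $T>0$, $\GG$ dominates $\GG'$ if and only if {\rm(LMI)}$_0$ is solvable.
\end{description}
\end{theorem}

We prove the two directions separately. The first proof adapts the construction of second quantization by exponential vectors; see \cite{Parthasarathy}.

\begin{proposition}\label{prop-suff}
If {\rm(LMI)}$_\kappa$ is solvable, then for every $T$ there is an $e^{\kappa T}$-transfer from $\GG'$ to $\GG$.
\end{proposition}

\begin{proof}
For a deterministic step function $z=(z^c,z^p)$ on $[0,T]$, put
\[
e(z)=\exp\Big(\int_0^T\ip{z^c}{dY^c}-\frac12\int_0^T|z^c|^2ds\Big)\prod_{s\le T}\big(1+\ip{z^p(s)}{\Delta Y^p(s)}\big).
\]
The conditional independence of the three parts of $Y$ yields
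\begin{equation}\label{kernel}
\E[e(z)e(w)|\cA]=\exp\Big(\int_0^T\big[\ip{z+w}{\mu_{\alpha}}+\ip{\Sigma_{\alpha}z}{w}\big]ds\Big)\prod\big[1+\ip{z+w}{\mu_{ij}}+\ip{\Sigma_{ij}z}{w}\big].
\end{equation}
The last product runs over the switches $i\to j$ in $[0,T]$, with $z,w$ evaluated at the switching time. Define $e'(z)$ from $Y'$ in the same way, and set
\[
Ke'(z)=\exp\Big(\int_0^T\ip{z}{a}ds\Big)\,e(\Lambda^\top z).
\]

Fix a regime path. The kernel $k(z,w)=\E[Ke'(z)\,Ke'(w)|\cA]$ is given by \eqref{kernel} with $\mu_i,\Sigma_i,\mu_{ij},\Sigma_{ij}$ replaced by $\Lambda\mu_i+a$, $\Lambda\Sigma_i\Lambda^\top$, $\Lambda\mu_{ij}$, $\Lambda\Sigma_{ij}\Lambda^\top$. Each of its factors is a second moment kernel, hence positive semidefinite.

Compare it with $e^{\kappa T}k'(z,w)$, where $k'(z,w)=\E[e'(z)e'(w)|\cA]$. The exponential factor is multiplied by
\[
\exp\Big(\int_0^T\ip{M_{\alpha(s)}\widehat z(s)}{\widehat w(s)}ds\Big).
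\]
By \eqref{lmi1} and the Schur product theorem, this is $1$ plus a positive semidefinite kernel. By \eqref{lmi2}, each switch factor is increased by the positive semidefinite kernel $\ip{(\Sigma'_{ij}-\Lambda\Sigma_{ij}\Lambda^\top)z}{w}$. Expanding the product and using the Schur product theorem again, we find that $e^{\kappa T}k'-k$ is positive semidefinite.

Consequently, $K$ is well defined and linear on the span of the $e'(z)$. There it satisfies the inequality in \eqref{transfer} with $c=e^{\kappa T}$, and $z=0$ gives $K1=1$. Up to constant factors, the $e'(z)$ with $z$ supported in $[0,t]$ include all exponentials of linear combinations of increments of $Y'$ on $[0,t]$. By uniqueness of Laplace transforms, they are total in $L^2(\cG'_t)$. Their images are $\cG_t$-measurable, so the continuous extension of $K$ is a transfer.
\end{proof}

For the converse, we use the static problems
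\[
v_t(\GG;H)=\inf_{\eta\in L^2(\cG_t;\RR^d)}\E\ip{H\widehat\eta}{\widehat\eta},
\]
where $H\ge0$ is bounded and $\cA$-measurable. If $c_T(\GG,\GG')<\infty$, then Theorem \ref{thm-transfer} and \eqref{gram} give
\begin{equation}\label{static}
v_t(\GG;H)\le c_T(\GG,\GG')\,v_t(\GG';H),\qquad t\le T.
\end{equation}

\begin{proposition}\label{prop-nec}
Let $\kappa\ge0$. Suppose that, for all small $t>0$,
\[
v_t(\GG;H)\le e^{\kappa t}v_t(\GG';H)
\]
for every positive definite $H=H(\alpha(0),\alpha(t))$ of any size. Then {\rm(LMI)}$_\kappa$ is solvable. If neither sensor has synchronous jumps, it suffices to assume the inequality for $H=H(\alpha(t))$.
\end{proposition}

\begin{proof}
\emph{Step 1: moment inequalities.} Let $\E^{ii}$ and $\E^{ij}$, $(i,j)\in\mathcal E$, denote expectation given that $(\alpha(0),\alpha(t))$ equals $(i,i)$ and $(i,j)$. Apply Lemma \ref{lem-minimax} to $\xi=Y'(t)$. It gives a $\cG_t$-measurable $\eta$ such that, for each of these expectations $\E^{\bullet}$,
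\begin{equation}\label{mom}
\begin{pmatrix}e^{\kappa t}-1&(e^{\kappa t}\E^\bullet\xi-\E^\bullet\eta)^\top\\ e^{\kappa t}\E^\bullet\xi-\E^\bullet\eta&e^{\kappa t}\E^\bullet\xi\xi^\top-\E^\bullet\eta\eta^\top\end{pmatrix}\ge0.
\end{equation}
The number of switches is dominated by a Poisson variable with mean $O(t)$. Under $\E^{ii}$ there is no switch with probability $1-O(t^2)$. Under $\E^{ij}$ there is exactly one with probability $1-O(t)$. Therefore
\begin{equation}\label{xi}
\begin{aligned}
\E^{ii}\xi&=t\mu_i'+O(t^2),&\qquad \E^{ii}\xi\xi^\top&=t\Sigma_i'+O(t^2),\\
\E^{ij}\xi&=\mu_{ij}'+O(t),& \E^{ij}\xi\xi^\top&=\Sigma_{ij}'+O(t).
\end{aligned}
\end{equation}
By \eqref{mom}, $\E^{ii}|\eta|^2=O(t)$ and $\E^{ij}|\eta|^2=O(1)$.

\emph{Step 2: truncation.} Let $\Omega_0$ be the event that $\sup_{s\le t}|Y^c(s)|\le t^{1/4}$ and that the total number of switches and Poisson points of $Y$ in $[0,t]$ is at most one. Its complement has probability $O(t^2)$ under $\E^{ii}$ and $O(t)$ under $\E^{ij}$. The Cauchy--Schwarz inequality gives
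\begin{equation}\label{tail}
\E^{ii}\big[|\eta|I_{\Omega_0^c}\big]=O(t^{3/2}),\qquad \E^{ij}\big[|\eta|I_{\Omega_0^c}\big]=O(t^{1/2}).
\end{equation}

Regard $\eta$ as a Borel function of the path of $Y$. Let $f_0(y)$ be its value when $Y^c=y$ and $Y^p$ has no jump. Let $f_l(s,y)$ be its value when $Y^c=y$ and $Y^p$ has a single jump, in coordinate $l$ at time $s$. Set these functions to zero if $\sup|y|>t^{1/4}$, and set $f_l=0$ if coordinate $l$ can never jump. Let $\mathsf w(ds,dy)$ be the product of the uniform law on $[0,t]$ and Wiener measure. For $\varphi(v)=v$ and $\varphi(v)=vv^\top$, the Cameron--Martin formula gives
\begin{align}
\E^{ii}[\varphi(\eta)I_{\Omega_0}]&=(1+O(t))\int Z_i\Big[\varphi(f_0)+t\sum_{l\ge1}\nu_i^l\varphi(f_l)\Big]d\mathsf w,\label{ii}\\
\E^{ij}[\varphi(\eta)I_{\Omega_0}]&=\int Z_{ij}\Big[p^0_{ij}\varphi(f_0)+\sum_{l\ge1}p_{ij}^l\varphi(f_l)\Big]d\mathsf w.\label{ij}
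\end{align}
Here the factor $1+O(t)$ is a scalar, $s$ is the switching time in \eqref{ij}, and
\[
Z_i=e^{\ip{h_i}{y(t)}-|h_i|^2t/2},\qquad Z_{ij}=e^{\ip{h_i}{y(s)}+\ip{h_j}{y(t)-y(s)}+O(t)}.
\]
Both densities are $1+O(t^{1/4})$ uniformly on $\{\sup|y|\le t^{1/4}\}$. Step 1 now implies $\int|f_0|^2d\mathsf w=O(t)$ and $\int|f_l|^2d\mathsf w=O(1)$ for $l\ge1$.

\emph{Step 3: extraction of a solution.} Define
\[
a_t=\frac1t\int f_0\,d\mathsf w,\qquad \Lambda_t^c=\frac1t\int f_0\,y(t)^\top d\mathsf w,\qquad \Lambda^l_t=\int f_l\,d\mathsf w,\qquad \Lambda_t=[\Lambda_t^c,\Lambda_t^1,\dots,\Lambda_t^{d_2}].
\]
Then $\Lambda_t=O(1)$ and $a_t=O(t^{-1/2})$. Bessel's inequality gives
\[
\int f_0f_0^\top d\mathsf w\ge t\Lambda_t^c(\Lambda_t^c)^\top,\qquad \int f_lf_l^\top d\mathsf w\ge\Lambda_t^l(\Lambda_t^l)^\top.
\]
The function $Z_i-1-\ip{h_i}{y(t)}$ has norm $O(t)$ in $L^2(\mathsf w)$, so $\int Z_if_0\,d\mathsf w=t(a_t+\Lambda_t^ch_i)+O(t^{3/2})$. Together with \eqref{tail}--\eqref{ij}, this yields
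\begin{align*}
\E^{ii}\eta&=t(a_t+\Lambda_t\mu_i)+o(t),& \E^{ii}\eta\eta^\top&\ge(1-o(1))\,t\Lambda_t\Sigma_i\Lambda_t^\top,\\
\E^{ij}\eta&=\Lambda_t\mu_{ij}+o(1),& \E^{ij}\eta\eta^\top&\ge(1-o(1))\,\Lambda_t\Sigma_{ij}\Lambda_t^\top.
\end{align*}

Insert these relations and \eqref{xi} into \eqref{mom}. For $\E^{ii}$, division by $t$ shows that the matrix $M_i$ formed with $(\Lambda_t,a_t)$ is at least $-o(1)I$. Its diagonal blocks are bounded, so $a_t$ is bounded. Any limit point $(\Lambda,a)$ as $t\downarrow0$ satisfies \eqref{lmi1}. For $\E^{ij}$, the limit of \eqref{mom} along the same sequence has a zero upper left entry, and this gives \eqref{lmi2}.

\emph{Step 4: the last assertion.} Without synchronous jumps, \eqref{lmi2} holds trivially. Use $\mathcal B=\sigma(\alpha(t))$ in Lemma \ref{lem-minimax}, and replace $\E^{ii}$ by expectation given $\alpha(t)=i$. The first line of \eqref{xi} and the first estimate in \eqref{tail} remain true. Formula \eqref{ii} gains one term, from paths with one switch and no jump of $Y^p$. This term is nonnegative for $\varphi(v)=vv^\top$. For $\varphi(v)=v$ it is $O(t)\int|f_0|d\mathsf w=O(t^{3/2})$. So Step 3 gives \eqref{lmi1} as before.
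\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lmi}]
Sufficiency follows from Proposition \ref{prop-suff} and Theorem \ref{thm-transfer}. Necessity follows from Proposition \ref{prop-nec} and \eqref{static}, which is used with $T=t$ in (i) and with the given $T$ in (ii).
\end{proof}

\begin{remark}\label{rmk-markov}
The quantity $v_t(\GG;H(\alpha(t)))$ is the value of the problem on $[0,t]$ with $dX=(0,u^\top)^\top ds$, $X(0)=\widehat0$ and terminal weight $H(\alpha(t))$. It is also the limit of the values obtained by adding $\varepsilon|u|^2$ to the running cost. So, for sensors without synchronous jumps, (LMI)$_\kappa$ is already necessary if $V(\GG)\le e^{\kappa T}V(\GG')$ holds on all horizons for the nonnegative, uniformly convex problems of \cite{WLXZ}.
\end{remark}

\section{The exact price of a sensor}\label{sec-price}

Let $\kappa^*=\inf\{\kappa\ge0:\text{(LMI)}_\kappa\text{ is solvable}\}\in[0,\infty]$. By Schur complements, \eqref{lmi1}--\eqref{lmi2} are equivalent to constraints that are linear in $(\kappa,\Lambda,a)$, so $\kappa^*$ is the value of a semidefinite program. It involves the generator only through the set $\mathcal E$. Theorem \ref{thm-lmi} detects $\kappa^*$ on short horizons. We now show that short-horizon losses can be multiplied.

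\begin{theorem}\label{thm-exact}
Let $Y,Y'$ be sensors, and suppose that $Y$ has no synchronous jumps. Then
\[
c_T(\GG,\GG')=e^{\kappa^*T}\qquad\text{for every }T>0.
\]
\end{theorem}

\begin{proof}
Theorem \ref{thm-lmi} gives $c_T\le e^{\kappa^*T}$. For the converse, assume that $c=c_T<\infty$, and fix $\kappa>T^{-1}\log c$. For small $t$ there is an integer $M\ge1$ with $Mt<T$ and $c^{1/M}\le e^{\kappa t}$. Fix a positive definite $H=H(\alpha(0),\alpha(t))$, and put $v=v_t(\GG;H)$ and $v'=v_t(\GG';H)$. By Proposition \ref{prop-nec}, it suffices to prove
\begin{equation}\label{power}
v^M\le c\,(v')^M.
\end{equation}

We use two elementary facts on static problems whose weight is bounded and uniformly positive definite. The minimizer $\eta$ is characterized by the condition that every coordinate of $H\widehat\eta$, except coordinate $0$, has zero conditional mean given the available information. Also, $|\eta|$ is bounded in terms of the extreme eigenvalues of the weight alone.

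\emph{Step 1: independent blocks.} Let $\delta>0$ be so small that $M(t+\delta)<T$. Put $s_k=(k-1)(t+\delta)$ and $s=s_M+t$. We call $[s_k,s_k+t]$, $1\le k\le M$, the blocks, and the intervals between them the gaps. With $p_0(j)=\PP(\alpha(0)=j)$, define
\[
\varrho=\prod_{k=1}^{M-1}\frac{p_0(\alpha(s_{k+1}))}{[e^{\delta\pi}]_{\alpha(s_k+t)\,\alpha(s_{k+1})}},\qquad
\mathbf H=\bigotimes_{k=1}^MH\big(\alpha(s_k),\alpha(s_k+t)\big).
\]
In the tensor product, the index $(0,\dots,0)$ plays the role of coordinate $0$. By irreducibility, $\varrho$ is a bounded probability density. Under $\mathbb Q=\varrho\PP$, the regime paths on the blocks are independent copies of $\alpha|_{[0,t]}$. The conditional laws of the sensors given $\cA$ are unchanged.

On each block, form the minimizer for $v'$ from the increments of $Y'$, and call it $\xi_k$. The decision $\bigotimes_k\widehat\xi_k$ has $\mathbb Q$-expected cost $(v')^M$ for the weight $\mathbf H$. Hence \eqref{static} gives
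\begin{equation}\label{upper}
v_s(\GG;\varrho\mathbf H)\le c\,v_s(\GG';\varrho\mathbf H)\le c\,(v')^M.
\end{equation}

\emph{Step 2: decisions that ignore the gaps.} Form the minimizers $\eta_k$ for $v$ from the block increments of $Y$. Given all these increments, the $\mathbb Q$-conditional mean of $\mathbf H\bigotimes_k\widehat\eta_k$ is the tensor product of the conditional means in the single blocks. Only its coordinate $(0,\dots,0)$ can be nonzero. So $\bigotimes_k\widehat\eta_k$ is optimal among all decisions that use only the block increments of $Y$. Its cost is $v^M$.

\emph{Step 3: the gaps are negligible.} Let $\Theta$ denote the increments of $Y$ within the gaps. Given $\cA$, it is independent of the block increments. Since $Y$ has no synchronous jumps, $Y^p$ jumps in the gaps with conditional probability $O(\delta)$. By the Cameron--Martin formula, the conditional law of $\Theta$ is thus within $O(\sqrt\delta)$, in total variation, of the law of driftless Brownian increments with no jumps. This estimate is uniform in the regime path.

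The minimizer for $v_s(\GG;\varrho\mathbf H)$ is the minimizer for the weight $\mathbf H$ under $\mathbb Q$. It is therefore a function of the block increments and $\Theta$ that can be taken bounded uniformly in $\delta$. Replacing $\Theta$ by an independent variable with the driftless law changes its cost by $O(\sqrt\delta)$. By Step 2, applied conditionally on that variable, the new cost is at least $v^M$. Thus $v_s(\GG;\varrho\mathbf H)\ge v^M-O(\sqrt\delta)$. Letting $\delta\downarrow0$ in \eqref{upper} proves \eqref{power}.
\end{proof}

The first consequence gives an informational form of the distinction drawn in \cite{WLXZ}.

\begin{corollary}
If $Y$ has no synchronous jumps and $p'_{ij}\ne0$ for some $(i,j)\in\mathcal E$, then $c_T(\GG,\GG')=\infty$ for every $T>0$.
\end{corollary}

\begin{proof}
Here $\mu_{ij}=0\ne\mu'_{ij}$, so \eqref{lmi2} has no solution.
\end{proof}

In contrast, the other two mechanisms always have a finite price. The \emph{announcement sensor} of rate $\beta\ge0$ reports the current regime exactly, at the points of an independent Poisson process of rate $\beta$. It has $d_1=0$, $d_2=L$, $\nu_i^l=\beta I_{\{l=i\}}$ and $p_{ij}=0$. The case $\beta=0$ is the absence of any signal.

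\begin{corollary}\label{cor-ann}
Let $Y$ be the announcement sensor of rate $\beta$, and let $Y'$ be a sensor without synchronous jumps. Then $c_T(\GG,\GG')=e^{(\beta^*-\beta)^+T}$, where
\[
\beta^*=\inf\big\{\theta\ge0:\ \text{for some }a,\ (\mu_i'-a)(\mu_i'-a)^\top\le\theta\Sigma_i'\ \text{ for all }i\big\}<\infty.
\]
If $Y'$ is a pure diffusion signal, then $\beta^*=\min_a\max_i|h_i'-a|^2$.
\end{corollary}

\begin{proof}
Condition \eqref{lmi2} holds trivially. If $\ell_i$ is the $i$-th column of $\Lambda$, then \eqref{lmi1} reads
\[
\begin{pmatrix}\kappa+\beta&(\mu_i'-a)^\top\\ \mu_i'-a&\Sigma_i'\end{pmatrix}\ge\beta\,\widehat\ell_i\widehat\ell_i^{\,\top}.
\]
This implies $(\mu_i'-a)(\mu_i'-a)^\top\le(\kappa+\beta)\Sigma_i'$. Conversely, that inequality allows the choice $\ell_i=(\mu_i'-a)/(\kappa+\beta)$, or $\ell_i=0$ if $\kappa+\beta=0$. Hence $\kappa^*=(\beta^*-\beta)^+$. Finally, $\beta^*<\infty$ because $\mu_i'$ lies in the range of $\Sigma_i'$.
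\end{proof}

\begin{remark}\label{rmk-blackwell}
Let $Y'$ be a pure diffusion signal with $h_i'\ne h_j'$. For $\beta\ge\beta^*$, announcements are at least as good as $Y'$ in every convex problem. In Blackwell's sense this fails for every $\beta$. Indeed, compare the laws of the signal on $[0,t]$ given $\alpha(0)=i$ and given $\alpha(0)=j$. For announcements, their total variation distance is at most $\beta t$. For $Y'$, the probabilities of $\{\ip{h_i'-h_j'}{Y'(t)}>0\}$ differ by a positive multiple of $\sqrt t$, up to $O(t)$. A garbling cannot increase this distance.
\end{remark}

\begin{remark}
Let $L=2$. Compare a scalar diffusion signal having drifts $h_1\neq h_2$ with a scalar Poisson signal having intensities $\nu_1\ne\nu_2$, and put $\theta=(\nu_1-\nu_2)^2/(h_1-h_2)^2$. In (LMI)$_0$ the means determine $\Lambda$. By Theorem \ref{thm-lmi}, the diffusion signal dominates if and only if $\theta\le\min(\nu_1,\nu_2)$. The Poisson signal dominates if and only if $\theta\ge\max(\nu_1,\nu_2)$.
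\end{remark}

\section{Application to mean-variance portfolio selection}\label{sec-mv}

A \emph{market} consists of a savings account with interest rate $r$ and any finite number $m$ of stocks with prices
\[
dS_k(s)=S_k(s-)\Big[(r+B_k)ds+\sigma_kdW+\sum_{j=1}^L\gamma_{kj}d\widetilde N_j\Big],\qquad S_k(0)=1.
\]
The coefficients are bounded and $\FF$-predictable, and $\gamma_{kj}>-1$. No nondegeneracy is assumed. This class includes the price model of \cite{WLXZ}. The investor observes the filtration $\OO$ generated by the savings account and the stock prices, together with a sensor. If $u\in\cU(\OO\vee\GG)$ lists the amounts held in the stocks, then wealth satisfies
\[
dX=(rX+Bu)ds+\sigma u\,dW+\sum_{j=1}^L\gamma_ju\,d\widetilde N_j,\qquad X(0)=x,
\]
where $B$, $\sigma$ and $\gamma_j$ are the corresponding row vectors.

\medskip
\noindent\textbf{Problem (MV)$_{\GG}$:} Find $J_{MV}(x,z;\GG)\triangleq\inf\{\operatorname{Var}X(T):u\in\cU(\OO\vee\GG),\ \E X(T)=z\}$.
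\medskip

When $r=0$, let $\mathrm{SR}(\GG)\in[0,\infty]$ be the supremum of the Sharpe ratio $(\E X(T)-x)/\sqrt{\operatorname{Var}X(T)}$, with $0/0=0$.

\begin{theorem}\label{thm-mv}
Let $\GG,\GG'$ be the flows of two sensors, and let $T>0$.
\begin{description}
\item[(i)] $J_{MV}(x,z;\GG)\le J_{MV}(x,z;\GG')$ for all $x,z$ in every market if and only if {\rm(LMI)}$_0$ is solvable.
\item[(ii)] If {\rm(LMI)}$_\kappa$ is solvable, then $1+\mathrm{SR}(\GG')^2\le e^{\kappa T}\big(1+\mathrm{SR}(\GG)^2\big)$ in every market with $r=0$.
\end{description}
\end{theorem}

\begin{proof}
For $r=0$ and $x=1$, optimizing over the scale of $u$ gives $\inf_u\E X(T)^2=1/(1+\mathrm{SR}^2)$. This is a nonnegative problem, so (ii) follows from Theorems \ref{thm-lmi} and \ref{thm-transfer}. We turn to (i).

\textbf{Sufficiency.} The costs $\E X(T)$, $-\E X(T)$ and $\E X(T)^2$ are convex. By Theorems \ref{thm-lmi} and \ref{thm-transfer}(ii), the portfolio $\mathbf Ku$ has the same expected terminal wealth as $u$ and no larger variance.

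\textbf{Necessity.} We realize the static problems of Proposition \ref{prop-nec} in markets that move only at a regime switch. Fix $t\in(0,T)$ and a positive definite weight
\[
H=H(\alpha(0),\alpha(t))=\begin{pmatrix}H_{00}&g^\top\\ g&G\end{pmatrix}.
\]
Put $\bar\lambda=-\pi_{\alpha(t)\alpha(t)}>0$. Let $\chi$ be a vector of independent symmetric signs that is a function of $W(t)$, and define
\[
\zeta=\frac{\varepsilon g}{\bar\lambda}+\Big(\frac{\varepsilon G}{\bar\lambda}-\frac{\varepsilon^2gg^\top}{\bar\lambda^2}\Big)^{1/2}\chi.
\]
Here $\varepsilon>0$ is so small that the square root exists and $|\zeta|<1$. Given $\cA\vee\cG_T$, or given $\cA\vee\cG_T'$, the vector $\zeta$ has mean $\varepsilon g/\bar\lambda$ and second moment $\varepsilon G/\bar\lambda$.

Let $\tau$ be the first switch after $t$, and let $0<\delta<T-t$. Take
\[
r=0,\qquad\sigma=0,\qquad\gamma_j(s)=\zeta^\top I_{\{t<s\le\tau\wedge(t+\delta)\}},\qquad B=\sum_j\lambda_j\gamma_j.
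\]
For $x=1$ we get $X(T)=1+\ip{\zeta}{u(\tau)}I_{\{\tau\le t+\delta\}}$. Prices are constant before $\tau$, so every $\OO\vee\GG$-predictable portfolio agrees on $[0,\tau]$ with a $\GG$-predictable process. The compensation formula and the moments of $\zeta$ then give
\begin{equation}\label{mv-test}
\E X(T)^2=1+\varepsilon\int_t^{t+\delta}\E\big[I_{\{s\le\tau\}}\ip{Gu(s)+2g}{u(s)}\big]ds.
\end{equation}
The same formula holds for $\GG'$.

For $\GG'$, use the portfolio that equals the minimizer for $v_t(\GG';H)$ on $(t,t+\delta]$. The integrand in \eqref{mv-test} then tends to $v_t(\GG';H)-\E H_{00}$ as $s\downarrow t$.

For $\GG$ and any portfolio, the integrand is at least $-\E\ip{G_s^\dagger g_s}{g_s}$. Here $G_s=\E[I_{\{s\le\tau\}}G|\cG_s]$, $g_s=\E[I_{\{s\le\tau\}}g|\cG_s]$, and $\dagger$ denotes the pseudoinverse. Since $H\ge0$, we have $0\le\ip{G_s^\dagger g_s}{g_s}\le\max H_{00}$. By right-continuity, $(G_s,g_s)\to(G_t,g_t)$ in probability as $s\downarrow t$, and $G_t>0$. So the lower bound tends to $-\E\ip{G_t^{-1}g_t}{g_t}=v_t(\GG;H)-\E H_{00}$.

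Finally, $\inf_u\E X(T)^2=\inf_z[J_{MV}(1,z;\cdot)+z^2]$, and by hypothesis this is no larger for $\GG$ than for $\GG'$. Subtract $1$, divide by $\varepsilon\delta$ and let $\delta\downarrow0$. We obtain $v_t(\GG;H)\le v_t(\GG';H)$, and Proposition \ref{prop-nec} completes the proof.
\end{proof}

\begin{remark}
Consider a diffusion indicator of the regime with drifts $h_i'$, and put $\beta^*=\min_a\max_i|h_i'-a|^2$. By Corollary \ref{cor-ann} and Theorems \ref{thm-lmi} and \ref{thm-mv}, exact announcements of rate $\beta$ give an efficient frontier at least as good in every market if and only if $\beta\ge\beta^*$. Taking $\beta=0$ in Corollary \ref{cor-ann} also shows that, in any market with $r=0$, access to the indicator multiplies $1+\mathrm{SR}^2$ by at most $e^{\beta^*T}$.
\end{remark}

\end{document}
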